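\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{Two Tangent Lines: A Short Proof of the Robustness\\ of Approximate Solomonoff Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained by log-loss minimization approximates a Bayesian mixture $\xi=\sum_\nu w_\nu\nu$ of its training environments. Li and Teng (2026) proved that if $\KL(\xi\|\rho)\le\eta$, then the cumulative squared error of the predictor $\rho$ in each environment $\mu$ is at most $\frac{e\ln2}{e-1}(\log\frac1{w_\mu}+\frac{\eta}{w_\mu})$. Their proof enlarges the probability space and then verifies a two-variable inequality by calculus. The shorter arguments known to us lose either the constant or an additive term. \emph{Does the full statement have a short proof?} We show that it follows by summing one pointwise inequality, obtained from the tangent lines of the exponential at $0$ and $1$. The proof keeps the constant and also covers the KL and Hellinger errors. In addition, we prove the matching lower bound for universal prediction using explicit environments, and we show that the constant in the upper bound is optimal.
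\end{abstract}

\section{Introduction}

Language models are trained to predict sequences drawn from many different sources. In an idealized account of this training, an environment $\nu$ is drawn from a prior $w$ and generates a sequence, and the model is charged its log-loss on that sequence. The best possible model is the Bayesian mixture $\xi=\sum_\nu w_\nu\nu$. Its total squared prediction error in an environment $\mu$ is at most $\ln(1/w_\mu)$ \cite{Sol78,Hut05}. With a universal prior this is Solomonoff induction, which Grau-Moya et al.\ \cite{GM24} proposed as a training target for neural networks. Since training does not reach the target exactly, one needs a guarantee for predictors that are only close to $\xi$.

\paragraph{Motivating Prior Work.}
Li and Teng \cite[Theorem 1]{LT26} gave such a guarantee. Suppose that $\KL(\xi\|\rho)$ is at most $\eta$ bits, and abbreviate $L=\ln(1/w_\mu)$ and $\varepsilon=\eta\ln2$. They bound the cumulative squared error of $\rho$ in $\mu$ by
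\begin{equation}\label{eq:target}
\frac{e}{e-1}\left(L+\frac{\varepsilon}{w_\mu}\right),
\end{equation}
and they show that this order is attained for the universal mixture. The work in the upper bound lies in a KL transfer lemma \cite[Appendix A]{LT26}. Its proof adjoins a Bernoulli variable, conditions the predictor on that variable, and applies the chain rule in both orders. What remains is an inequality in two real variables. This is settled by a case distinction, a minimization in one variable, and a sign analysis of two derivatives in the other.

Three shorter arguments give related bounds.
\begin{itemize}
\item The Euclidean triangle inequality gives $(\sqrt L+\sqrt{\varepsilon/w_\mu})^2$; see \cite[Section 4.2]{LT26} and, for interactive prediction, Suwandi \cite[Theorem 1]{Suw26}. This replaces $e/(e-1)$ by $2$ and does not control the KL error.
\item The classical bound on the entropy of a mixture gives $(\varepsilon+h(w_\mu))/w_\mu$, where $h$ is binary entropy in nats. The underlying KL inequality appears, for example, in Degenne and Serr\'e \cite[proof of Theorem 4.5]{DS26}.
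\item Writing $\ln(\mu/\rho)=\ln(\mu/\xi)+\ln(\xi/\rho)$ and keeping the positive part of the last term gives $L+(\varepsilon+1)/w_\mu$. Beh and Morio \cite[Appendix A.4]{BM26} argue this way in importance sampling.
\end{itemize}
The first two suffice for the order of growth in rare environments, and the second is better than \eqref{eq:target} when $w_\mu$ is small. However, even the minimum of all three does not imply \eqref{eq:target}. For $w_\mu=1-\delta$ and $\varepsilon=\delta\to0$, they are asymptotic to $4\delta$, $\delta\ln(1/\delta)$ and $1$, respectively, whereas \eqref{eq:target} is about $3.16\,\delta$. We know of no proof of the full statement other than the original one.

\paragraph{Our Main Contributions.}
This paper answers the following question.
\begin{center}
\textit{Can the environment-wise guarantee be proved as directly as these related bounds,\\ with no loss in the statement?}
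\end{center}

\textit{A Short Proof of the Upper Bound.}
We prove the theorem of Li and Teng (Theorem~\ref{thm:upper}), including their transfer lemma, by summing a single pointwise inequality. The auxiliary variable, the conditional laws and the two-variable inequality are no longer needed. The ingredients are familiar. A tangent-line bound is the usual proof that KL divergence is nonnegative, the splitting of $\ln(\mu/\rho)$ is the one in the third item above, and the estimate $e^a\le1+a+(e-2)a^2$ is known from the analysis of Exp3 \cite{ACFS02}. Our contribution is to use one tangent on the component $w_\mu\mu$ and another on the rest of the mixture, after a shift by $1-w_\mu$.

\textit{Explicit Worst-Case Environments.}
We reprove the matching lower bound (Theorem~\ref{thm:lower}) using the rare-prefix construction of \cite{LT26}. Their selection of incompressible strings can be omitted, because the sequence $1^m0^\infty$ works for every large $m$.

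\textit{Optimality of the Constant.}
We show that $e/(e-1)$ cannot be lowered in \eqref{eq:target}, even with two environments (Theorem~\ref{thm:constant}). The example also explains the choice of the two tangents.

The proof of the upper bound uses neither of the last two results. We do not revisit the average-case, squared-error distribution-shift, or finite-data results of \cite{LT26}, which do not rely on the transfer lemma.

\section{Notations and Preliminaries}

We work in the setting of \cite{LT26}. We write $\log$ for $\log_2$, and divergences are in bits unless we say otherwise.

\paragraph{Sequence measures and mixtures.}
Environments and predictors are probability measures on $\X^\infty$, where $\X$ is a finite alphabet. For such a measure $\mu$, the probability of a prefix $x$ is $\mu(x)$, and the law of the first $n$ symbols is $\mu_{1:n}$. Conditionals at null histories are fixed arbitrarily. A countable class $\M$ with positive weights $w_\nu$ of total mass one defines the mixture $\xi=\sum_{\nu\in\M}w_\nu\nu$. The upper bound uses only the domination $\xi\ge w_\mu\mu$.

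\paragraph{The universal mixture.}
Fix a universal monotone machine $U$ with a prefix-free code for its programs. A measure is \emph{estimable} if some program samples it from fair coin tosses, and $K(\nu)$ is the least length of such a program for $\nu$. On the class $\M_U$ of estimable measures, take $w_\nu=2^{-K(\nu)}/Z$, where $Z\in(0,1]$ is the normalizing constant. The resulting mixture $\xi_U$ is positive on all finite strings, since it dominates a multiple of the uniform measure. For an integer $m$, we write $K(m)$ for its prefix complexity.

\paragraph{KL divergence.}
On a finite set, $\KL(P\|R)=\E_P\log(P/R)\in[0,\infty]$. For sequence measures, put $\KL^n(\mu\|\rho)=\KL(\mu_{1:n}\|\rho_{1:n})$. The chain rule \cite{CT06} states that
\begin{equation}\label{eq:chain}
\KL^n(\mu\|\rho)=\sum_{t=1}^n\E_{x_{<t}\sim\mu}\,
\KL\bigl(\mu(\cdot\mid x_{<t})\,\|\,\rho(\cdot\mid x_{<t})\bigr).
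\end{equation}
Hence $\KL^n(\mu\|\rho)$ is nondecreasing in $n$. Its limit is $\KL(\mu\|\rho)$, the \emph{cumulative KL error}.

\paragraph{Cumulative prediction error.}
The cumulative squared and squared Hellinger errors are
\begin{align*}
S(\mu,\rho)&=\sum_{t\ge1}\E_{x_{<t}\sim\mu}\sum_{b\in\X}\bigl(\mu(b\mid x_{<t})-\rho(b\mid x_{<t})\bigr)^2,\\
\Hel(\mu,\rho)&=\sum_{t\ge1}\E_{x_{<t}\sim\mu}\sum_{b\in\X}\Bigl(\sqrt{\mu(b\mid x_{<t})}-\sqrt{\rho(b\mid x_{<t})}\Bigr)^2.
\end{align*}
A subscript $n$ restricts the outer sum to $t\le n$. As in \cite{LT26}, we pass from KL error to these errors by a textbook comparison \cite{Hut05}, whose proof we recall.

\begin{lemma}\label{lem:compare}
Both $S_n(\mu,\rho)$ and $\Hel_n(\mu,\rho)$ are at most $(\ln2)\KL^n(\mu\|\rho)$.
\end{lemma}

\begin{proof}
By \eqref{eq:chain}, it suffices to compare two distributions $p,q$ on $\X$. Let $\tau=\frac12\sum_b|p_b-q_b|$. Pinsker's inequality \cite[Lemma 11.6.1]{CT06} states that $2\tau^2\le(\ln2)\KL(p\|q)$. The positive and negative parts of $p-q$ each have mass $\tau$, so $\sum_b(p_b-q_b)^2\le2\tau^2$. For the Hellinger error, $-\ln z\ge1-z$ at $z=\sqrt{q_b/p_b}$ gives
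$(\ln2)\KL(p\|q)\ge2-2\sum_b\sqrt{p_bq_b}=\sum_b(\sqrt{p_b}-\sqrt{q_b})^2$.
\end{proof}

\section{Robustness under Approximation: The Task-wise Guarantee Revisited}

\subsection{Environment-Wise Guarantee: Upper Bound}

The following statement is Theorem 1 of \cite{LT26}, together with its KL and Hellinger versions.

\begin{theorem}[Environment-wise upper bound; Li and Teng]\label{thm:upper}
Let $\rho$ be a predictor with $\KL(\xi\|\rho)\le\eta$. Every $\mu\in\M$ satisfies
\[
\max\{S(\mu,\rho),\,\Hel(\mu,\rho)\}\le(\ln2)\KL(\mu\|\rho)
\le\frac{e\ln2}{e-1}\left(\log\frac1{w_\mu}+\frac{\eta}{w_\mu}\right).
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The idea is to write $\rho$ as $\xi$ times an exponential and to bound that exponential below by a line. If the same line is used on all of $\xi$, one learns only that $\KL(\xi\|\rho)\ge0$. We use slope $1$ on $w_\mu\mu$ and slope $e$ on $\xi-w_\mu\mu$. The difference of the slopes leaves the term $(e-1)w_\mu\E_\mu\ln(\xi/\rho)$, and this expectation is exactly the extra log-loss of $\rho$ in the environment $\mu$.

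For the universal mixture we have $1/w_\mu\le2^{K(\mu)}$. The theorem then gives $S(\mu,\rho)=O(K(\mu)+\eta2^{K(\mu)})$, which is Theorem 2 of \cite{LT26}.

\subsection{Environment-Wise Guarantee: Lower Bounds}

In this subsection $\X=\{0,1\}$. Let $\mu_m$ be the point mass on $1^m0^\infty$. The next statement is an explicit form of Theorem 3 of \cite{LT26}.

\begin{theorem}[Lower bound for universal prediction]\label{thm:lower}
There is $c_U>0$, depending only on $U$, with the following property. For each $\eta>0$ and all sufficiently large $m$, some predictor $\rho$ satisfies
\[
\KL(\xi_U\|\rho)\le\eta
\qquad\text{and}\qquad
S(\mu_m,\rho)\ge c_U\bigl(K(\mu_m)+\eta2^{K(\mu_m)}\bigr).
\]
\end{theorem}

As in \cite{LT26}, the predictor spends its KL budget guessing at random after a rare prefix. Appendix~\ref{app:lower} shows that the prefix $1^m0$ is rare enough. Our last result concerns the constant for general mixtures.

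\begin{theorem}[Optimal constant]\label{thm:constant}
Let $\rho$ be the fair-coin predictor. Suppose that $c>0$ satisfies
\[
S(\mu,\rho)\le c\,(\ln2)\left(\log\frac1{w_\mu}+\frac{\KL(\xi\|\rho)}{w_\mu}\right)
\]
for every class $\M=\{\mu,\nu\}$ and every positive prior on it. Then $c\ge e/(e-1)$.
\end{theorem}

The two environments used in the proof (Appendix~\ref{app:constant}) describe a gambler's fair game, conditioned on success and on ruin.

\section{Conclusion}

The environment-wise guarantee for approximate Bayesian prediction follows from mixture domination and three elementary bounds on the exponential function. The constant $e/(e-1)$ is determined by the slopes of two tangent lines, and it is the best possible.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{lemma}[KL transfer; statement from \cite{LT26}]\label{lem:transfer}
If $0<w\le1$ and $P,Q,R$ are distributions on a finite set with $Q\ge wP$, then
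\[
\KL(P\|R)\le\frac{e}{e-1}\left(\log\frac1w+\frac{\KL(Q\|R)}{w}\right).
\]
\end{lemma}

\begin{proof}
The claim does not depend on the base of the logarithm, so we work in nats. We may assume that $d:=\KL(Q\|R)$ is finite. On the support of $Q$, let $X=\ln(Q/R)$, so that $\E_QX=d$. Put $u=\E_PX$ and $a=1-w$.

Split $Q$ into the nonnegative parts $wP$ and $Q-wP$. Using $e^y\ge1+y$ on the first part and $e^y\ge ey$ on the second, we have pointwise
\[
e^aR=Q\,e^{a-X}\ \ge\ wP\cdot(1+a-X)+(Q-wP)\cdot e\,(a-X).
\]
Sum over the support of $Q$, where $R$ has mass at most $1$, $P$ has mass $1$, and $Q-wP$ has mass $a$. Since $w(1+a)=1-a^2$,
\[
e^a\ \ge\ w(1+a-u)+e\,(a^2-d+wu)\ =\ 1+(e-1)a^2+(e-1)wu-ed.
\]
On the other hand, $e^a\le1+a+a^2\sum_{k\ge2}1/k!=1+a+(e-2)a^2$, because $0\le a\le1$. Comparing the two bounds gives
\begin{equation}\label{eq:excess}
(e-1)wu\ \le\ a-a^2+ed\ =\ wa+ed.
\end{equation}
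Finally, both $\E_P\ln(P/Q)$ and $a$ are at most $\ln(1/w)$, so
\[
\KL(P\|R)=\E_P\ln\frac PQ+u
\le\ln\frac1w+\frac{a+ed/w}{e-1}
\le\frac{e}{e-1}\left(\ln\frac1w+\frac dw\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $(P,Q,R)=(\mu_{1:n},\xi_{1:n},\rho_{1:n})$ and $w=w_\mu$ in Lemma~\ref{lem:transfer}, noting that $\KL^n(\xi\|\rho)\le\eta$. Combine the result with Lemma~\ref{lem:compare} and let $n\to\infty$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:excess} also bounds the excess KL error. Since $(e-1)\ln2>1$, it gives, in bits,
\[
\KL(\mu\|\rho)-\KL(\mu\|\xi)\le(1-w_\mu)+\frac{e}{e-1}\cdot\frac{\eta}{w_\mu}.
\]
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Like \cite{LT26}, we use the coding theorem \cite[Section 4.3]{LV08}: a lower semicomputable function $g\ge0$ on the positive integers with $\sum_mg(m)\le1$ satisfies $g(m)=O(2^{-K(m)})$.

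Summing over all programs $p$, define
\[
g(m)=\sum_p2^{-|p|}\Pr[\text{the output of $p$ on fair coin tosses begins with }1^m0].
\]
Running all programs on all finite coin sequences in parallel approximates $g$ from below. An output begins with at most one of the strings $1^m0$, so Kraft's inequality gives $\sum_mg(m)\le1$. Keeping one shortest program for each estimable measure shows that $Z\,\xi_U(1^m0)\le g(m)$. Also $K(\mu_m)\le K(m)+O(1)$, since $1^m0^\infty$ can be printed given $m$. The coding theorem therefore yields a constant $C$, depending only on $U$, such that
\[
0<q_m:=\xi_U(1^m0)\le C\,2^{-K(\mu_m)}.
\]

Let $N=\lfloor\eta/q_m\rfloor$. Let $\rho$ predict a fair bit at the histories $1^m0^j$ with $1\le j\le N$, and let it use the conditionals of $\xi_U$ elsewhere. Each of these $N$ histories has $\xi_U$-probability at most $q_m$, and the KL divergence of any binary distribution from a fair bit is at most $1$. By \eqref{eq:chain}, $\KL(\xi_U\|\rho)\le Nq_m\le\eta$.

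The sequence $1^m0^\infty$ passes through all $N$ histories, and $\rho$ has squared error $1/2$ at each. Thus
\[
S(\mu_m,\rho)\ge\frac N2\ge\frac{\eta2^{K(\mu_m)}}{2C}-\frac12.
\]
Distinct measures need distinct programs, so $K(\mu_m)\to\infty$. For large $m$, the right-hand side is therefore at least $(K(\mu_m)+\eta2^{K(\mu_m)})/(4C)$.\qed

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

Fix a rational $r\in(0,1)$ and positive integers $k,N$ with $k/N=r$. Read a binary sequence as a walk $W_t$ that starts at $k$, moves up on a $1$ and down on a $0$, and stops upon reaching $0$ or $N$. Let $A$ be the event that it reaches $N$. For the fair coin $\rho$, the gambler's ruin formula \cite[Chapter XIV]{Fel68} states that $\rho(A\mid x_{1:t})=W_t/N$. Define
\[
\mu=\rho(\cdot\mid A),\qquad\nu=\rho(\cdot\mid A^c),\qquad w=w_\mu=1-\frac{1-r}{e}.
\]

\paragraph{The approximation error.}
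We have $\xi=w\mu+(1-w)\nu$ and $\rho=r\mu+(1-r)\nu$. The function $(s,t)\mapsto s\ln(s/t)$ is subadditive, by the log-sum inequality \cite[Theorem 2.7.1]{CT06}. Applying this at each string of length $n$, summing, and letting $n\to\infty$ gives
\[
(\ln2)\KL(\xi\|\rho)\le w\ln\frac wr+(1-w)\ln\frac{1-w}{1-r}=w\ln\frac wr-\frac{1-r}{e}.
\]

\paragraph{The prediction error.}
Under $\mu$, the walk is the classical Doob transform of the fair walk. By Bayes' rule, it moves up from a position $0<j<N$ with probability $(j+1)/(2j)$. The squared error of $\rho$ at that step is $1/(2j^2)$. Let $H_j=\sum_{i=1}^j1/i$. The expected increment of $H_{W_t}$ at the same step is
\[
\frac{j+1}{2j}\cdot\frac1{j+1}-\frac{j-1}{2j}\cdot\frac1j=\frac1{2j^2}.
\]
After the walk reaches $N$, the remaining bits are fair, and both the error and the increment vanish. Hence $S_n(\mu,\rho)=\E_\mu H_{W_n}-H_k$. The walk reaches $N$ almost surely under $\mu$, so bounded convergence gives $S(\mu,\rho)=H_N-H_k$.

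\paragraph{The limit.}
Let $N\to\infty$ with $k/N=r$, so that $H_N-H_k\to\ln(1/r)$. The hypothesis on $c$ gives
\[
\ln\frac1r\le c\left(\ln\frac1r-\frac{1-r}{ew}\right).
\]
Divide by $\ln(1/r)$ and let $r\to1$ through the rationals. Then $w\to1$, and we obtain $1\le c\,(1-1/e)$, as required.\qed

\begin{remark}
In this example, $X=\ln(d\xi/d\rho)$ equals $\ln(w/r)$ on $A$ and $-1$ on $A^c$. As $r\to1$, the exponent $1-w-X$ therefore tends to $0$ under $\mu$ and to $1$ under $\nu$. These are the two points of tangency in the proof of Lemma~\ref{lem:transfer}.
\end{remark}

\end{document}
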